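# The Power of the Martingale: Horizon-Free Density Ratio Matrix Estimation for Early Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labeled time series are needed to learn the log-likelihood ratio (LLR) matrix that drives the *matrix sequential probability ratio test* (MSPRT). Miyagawa and Ebihara proved that their log-sum-exp loss (LSEL) is consistent for this problem, under support, rank, and separation conditions and with no rate. We prove a finite-sample theorem that needs none of these conditions. For any well-specified model of pseudo-dimension $d$ and $m$ training sequences per class, we estimate the LLRs in the range $[-a,a]$ with mean squared error $O(e^a d\log^4 m/m)$, *where the error is maximized over all timestamps*. The bound does not depend on the sequence length $T$. We also prove the following: (i) the rate is optimal up to the logarithmic factor; (ii) the LSEL minimizer can be worse by a factor of order $T$; and (iii) no estimator that returns a single parameter of the model has a guarantee independent of $T$. Finite-sample bounds on the errors and the stopping time of the learned MSPRT follow.

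## 1 Introduction

An early classifier reads a time series frame by frame and stops once the evidence is sufficient. The MSPRT measures evidence by a matrix of LLRs and is asymptotically optimal when that matrix is known [1]. In practice the matrix must be learned. Miyagawa and Ebihara [2] named this problem *density ratio matrix estimation* (DRME), and their main theorem states that minimizing the LSEL solves it consistently.

However, consistency does not say how much data is enough. Moreover, the MSPRT acts at the first threshold crossing, so one inaccurate timestamp can spoil its decision. The relevant error is the largest one along the trajectory, whereas the LSEL is an average over time. A union bound over timestamps introduces $\log T$, and we show that this term cannot be avoided by any method that selects one member of the model.

We therefore use an ensemble, built around the fact that the true posterior is a martingale. On average, a martingale moves away from a competitor that is standing still. Two trajectories that begin and end together cannot both keep moving away from each other. We use this asymmetry to locate the moments at which the posterior changes, at a cost independent of $T$.

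We make three contributions.

1. We prove a finite-sample bound for DRME that is uniform over time, over distributions, and over sequence lengths (Theorem 3.1).
2. We derive guarantees for the MSPRT run on the learned matrix (Corollary 3.2).
3. We prove lower bounds for arbitrary estimators, for the LSEL minimizer, and for all estimators that return a single parameter (Theorem 4.1).

## 2 Related Work

**Learned sequential tests.** The closest result is Theorem 3.1 of [2]. Ebihara et al. [3] use it to learn finite-horizon stopping boundaries, again with an asymptotic guarantee. Hsu and Shekhar [4] give finite-sample results for classifier-based power-one tests on i.i.d. streams. They do not estimate the LLR trajectory.

**Density ratio estimation.** Losses for several distributions are studied in [5, 6]. Rates are known for unbounded ratios [7] and for neural estimates of class probabilities [8]. Sharp finite-sample likelihood bounds are known for logistic regression [9]. These results treat one input per example, which corresponds to $T=1$.

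**Horizon-free learning.** Autoregressive generators from a VC class can be learned with a sample size independent of the length when every intermediate token is supervised [10, 11, 12]. With final answers only, the sample size can grow linearly in the length [10]. Similarly, VC classes are robustly learnable against arbitrary perturbation sets [13], and bagging achieves this with a sample size linear in the dimension [14, 15]. In these positive results, the correct output is known at every point of a training example. In DRME, no LLR value is ever observed.

**Borrowed tools.** Our bagging step adapts the leave-one-out argument of Montasser [14], and Theorem 4.1(iii) adapts the idea of the lower bound in [13]. We also use maximal lotteries [16], selection by pairwise tests [17], and running-maximum weights as in pathwise proofs of Doob's inequality [18]. The main new ingredient is the list construction in Lemma A.3.

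## 3 Horizon-Free Density Ratio Matrix Estimation

### 3.1 Log-Likelihood Ratio Matrix

Let $P_1,\dots,P_K$ be the class-conditional laws of a sequence $X^{(1,T)}$, where $T$ is finite. The frames may be arbitrarily dependent. For a prefix $X^{(1,t)}$, write
$$\lambda_{kl}(t):=\log\frac{p(X^{(1,t)}\mid k)}{p(X^{(1,t)}\mid l)}\in[-\infty,\infty].$$
We condition on the class counts of the training set and let $m\ge2$ be the smallest one. The symbols $\mathbb P_k$ and $\mathbb E_k$ refer to the training set, the randomness of the estimator, and an independent test sequence from $P_k$. We assume the usual measurability throughout.

A *model* is a family $\{\lambda^\theta\}_{\theta\in\Theta}$ of matrix-valued functions of prefixes. The *pseudo-dimension* of a function class is the VC dimension of its subgraphs. Let $[x]_a$ denote $x$ clipped to $[-a,a]$.

### 3.2 Uniform Convergence Rate

**Theorem 3.1 (Horizon-free DRME).** *Assume the following two conditions:*

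- *(R) Some $\theta^*\in\Theta$ satisfies $\lambda_{kl}^{\theta^*}(t)=\lambda_{kl}(t)$, $(P_k+P_l)$-almost everywhere, for all $k,l,t$.*
- *(D) Each class $\{\lambda^\theta_{kl}\}_{\theta\in\Theta}$ has pseudo-dimension at most $d$, where $d\ge1$.*

*Put $\varepsilon:=d\log^4m/m$. There are antisymmetric estimators $\hat\lambda^{[a]}$, $a=1,2,\dots$, which at time $t$ read only $X^{(1,t)}$, such that for all $k\ne l$,*
$$\mathbb E_k\max_{t\le T}\Big|\hat\lambda^{[a]}_{kl}(t)-[\lambda_{kl}(t)]_a\Big|^2\le Ce^a\varepsilon .$$
*The constant $C$ is absolute.*

The proof is in Appendix A. Condition (R) is also assumed in [2]. Condition (D) takes the place of their assumed uniform convergence of the loss. Their common-support, full-rank, and separation assumptions are removed, and neither the parameters nor the LLRs need be bounded.

Condition (D) holds with $d$ independent of $T$ for a linear head on any fixed features of the prefix. It also does so for a fixed ReLU architecture that reads a sliding window. For a fully trainable recurrent network, $d$ itself may grow with $T$.

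### 3.3 MSPRT with the Learned Matrix

Let $\tau_k(a):=\inf\{t\le T:\min_{l\ne k}\lambda_{kl}(t)\ge a\}$, with $\inf\emptyset=\infty$. The MSPRT with threshold $a$ stops at $\min_k\tau_k(a)$ and accepts the minimizing class. It uses the antisymmetry of the matrix but not the identity $\lambda_{kl}+\lambda_{lj}=\lambda_{kj}$, which our estimator does not enforce.

**Corollary 3.2.** *Run the MSPRT with an integer threshold $a\ge1$ on $\hat\lambda^{[a+1]}$, and let $\hat\tau$ be its stopping time. For all $\gamma\in(0,1]$ and $l\ne k$,*
$$\mathbb P_k(\text{accept }l)\le e^{-a+\gamma}+\frac{C\varepsilon}{\gamma^2},\qquad 
\mathbb P_k\big(\hat\tau>\tau_k(a+\gamma)\big)\le\frac{CKe^a\varepsilon}{\gamma^2}.$$

Thus, once $m/\log^4m\gg Kde^a$, the learned test nearly meets the error bound $e^{-a}$ of the exact test. With high probability, it also stops by the time the true evidence for the correct class reaches a slightly higher threshold.

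### 3.4 Outline of the Estimator

We reduce DRME to binary posterior estimation and proceed in three steps.

1. We repeatedly split the model according to its values at selected timestamps of the training sequences. A zero-sum game chooses the timestamps. This gives a list of $\exp(O(d\log^4m))$ hypotheses, one of which tracks the posterior along the training sequences.
2. Bagging turns each list member into an ensemble. One ensemble tracks the posterior along new sequences.
3. Pairwise tests on held-out data select an ensemble.

## 4 Lower Bounds

Let $K=2$, with $m$ training sequences per class, and define
$$\mathcal R_a:=\mathbb E_1\max_{t\le T}\big|[\hat\lambda_{12}(t)]_a-[\lambda_{12}(t)]_a\big|^2 .$$

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following properties. In each case, the bound is attained at distributions satisfying (R).*

- *(i) For all integers $a,d\ge1$, there is a model satisfying (D), with $T=1$, on which every estimator has worst-case risk $\mathcal R_a\ge c\min\{1,e^ad/m\}$.*
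- *(ii) For all $T$ and $m\ge d$, there is a linear model satisfying (D) on which the LSEL minimizer has $\mathcal R_1\ge c\min\{1,Td/m\}$.*
- *(iii) For all $T\ge4$, there is a model with $d=1$ on which every estimator of the form $\lambda^{\hat\theta}$ has worst-case risk $\mathcal R_1\ge c\min\{1,(\log T)/m\}$.*

The proof is in Appendix B. By (ii), Theorem 3.1 cannot be obtained from a sharper analysis of the LSEL minimizer. By (iii), minimizing a different loss over the model does not suffice either.

## 5 Conclusion

Whole LLR trajectories can be learned at the rate required for a single timestamp, up to $\log^4m$, whatever the sequence length. The result is statistical: the estimator enumerates exponentially many candidates, and the model must be well specified. We leave open efficient algorithms, misspecified models, and the optimal power of the logarithm.

## References

[1] A. Tartakovsky, I. Nikiforov, M. Basseville. *Sequential Analysis: Hypothesis Testing and Changepoint Detection*. CRC Press, 2014.

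[2] T. Miyagawa, A. F. Ebihara. The power of log-sum-exp: Sequential density ratio matrix estimation for speed-accuracy optimization. arXiv:2105.13636.

[3] A. F. Ebihara, T. Miyagawa, K. Sakurai, H. Imaoka. Learning the optimal stopping for early classification within finite horizons via sequential probability ratio test. arXiv:2501.18059.

[4] C.-Y. Hsu, S. Shekhar. Classifier-based nonparametric sequential hypothesis testing. arXiv:2603.20135.

[5] L. Yu, Y. Jin, S. Ermon. A unified framework for multi-distribution density ratio estimation. arXiv:2112.03440.

[6] A. Srivastava, S. Han, K. Xu, B. Rhodes, M. U. Gutmann. Estimating the density ratio between distributions with high discrepancy using multinomial logistic regression. arXiv:2305.00869.

[7] S. Xu, Z. Yu, J. Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031.

[8] A. Yara, Y. Terada. Nonparametric logistic regression with deep learning. arXiv:2401.12482.

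[9] H. Chardon, R. Pathak, N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[10] S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013.

[11] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.

[12] A. Altabaa, J. Lafferty, O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597.

[13] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[14] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[15] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[16] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.

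[17] L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.*, 2006.

[18] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.

# Appendix

## A Proof of Theorem 3.1

The theorem follows from a statement about binary posteriors.

**Proposition A.** *Let $Y\in\{0,1\}$ and $f_t:=P(Y=1\mid X^{(1,t)})$. Suppose that $f$ belongs to a class $\mathcal H$ of $[0,1]$-valued functions of prefixes with pseudo-dimension at most $d$. From $m\ge2$ i.i.d. labeled sequences, one can construct a $[0,1]$-valued function $\hat f$ of prefixes with $\mathbb E\max_t(\hat f_t-f_t)^2=O(\varepsilon)$.*

We first prove two auxiliary lemmas, then construct and analyze the list (Lemmas A.3 and A.4). We then prove Proposition A, and finally Theorem 3.1 and Corollary 3.2.

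We work with samples of size $n$ of order $m$, and put $D:=d\log n$. We may assume that $n$ exceeds an absolute constant and that $d\le n$, since otherwise the proposition is trivial. An absolute constant $\Lambda\ge128$ is fixed in Lemma A.4. Until then, constants $C$ do not depend on $\Lambda$, while those in $O(\cdot)$ may.

### A.1 Preliminaries

Extend every trajectory by $x_{T+1}:=x_T$. *Step $t$* is the interval $[t-1,t]$. Write $\Delta x_t:=x_t-x_{t-1}$ and $[x]:=\sum_t(\Delta x_t)^2$. Intervals are *disjoint* if they share no step. An *$a$-move* is an interval $[s,t]$ with $|x_t-x_s|\ge a$.

The *$a$-grid* of $x$ starts at time 1. Each later grid time is the first time at which $x$ differs by at least $a$ from its value at the preceding grid time. We also include $T+1$. Intervals between consecutive grid times are *cells*. The *$a$-skeleton* holds the value of $x$ at the latest grid time, so it is within $a$ of $x$.

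By Sauer's lemma, the functions $\lfloor q/\eta\rfloor$, $q\in\mathcal H$, take at most $(2N/\eta+1)^d$ different value vectors on any $N$ prefixes, for $\eta\le1$.

**Lemma A.1 (Moves).** *For a martingale $W$, the maximal number of disjoint $a$-moves has expectation at most $4\mathbb E[W]/a^2$, where $[W]$ is the quadratic variation. Moreover, fix $\eta_0\ge n^{-O(1)}$. With probability at least $1-n^{-2}$, on each of $n$ sequences and for all $a\ge\eta_0$, $f$ has $O(\log n)/a^2$ disjoint $a$-moves.*

*Proof.* An $a$-move $[s,t]$ forces a time of the $a/2$-grid, other than $T+1$, in $(s,t]$. Orthogonality of the increments along the grid gives the first claim. For $f$, the expected number of such grid times remaining after any grid time is at most $4/a^2$. Iterating Markov's inequality, their number exceeds $j\lceil8/a^2\rceil$ with probability at most $2^{-j}$. Take a union bound over sequences and dyadic $a$. ∎

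**Lemma A.2 (Uniform deviation).** *Let $Z_1,\dots,Z_n$ be i.i.d. sequences, possibly with auxiliary randomness. Let $\mathcal T(Z)$ be a set of times with $\mathbb E|\mathcal T|\le n^{O(1)}$, and let $\eta\ge n^{-O(1)}$. Suppose that $g_q(Z)\in[-1,1]$ depends on $q\in\mathcal H$ only through $\lfloor q_t/\eta\rfloor$, $t\in\mathcal T(Z)$. With probability at least $1-n^{-2}$, for all $q$,*
$$\Big|\sum_ig_q(Z_i)-n\mathbb Eg_q\Big|=O\Big(\sqrt{Dn\mathbb Eg_q^2}+D\Big).$$
*In particular, $\sum_ig_q(Z_i)\le2n\mathbb Eg_q+O(D)$ if $g_q\ge0$.*

*Proof.* Draw an independent copy $(Z_i')$, and put $H:=\sum_ig_q(Z_i)^2$ and $H':=\sum_ig_q(Z'_i)^2$. Except with probability $n^{-3}$, the two samples have $n^{O(1)}$ relevant times, and hence $e^{O(D)}$ value vectors. Swap $Z_i$ and $Z'_i$ at random and apply Hoeffding's inequality. For some $x=O(D)$, with probability at least $1-2n^{-3}$, all $q$ satisfy
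$$\max\Big\{\Big|\sum_i\big(g_q(Z_i)-g_q(Z_i')\big)\Big|,\ |H-H'|\Big\}\le\sqrt{x(H+H')}.$$
This implies $H\le3H'+x$. For any fixed $q$, with probability at least $1/2$, we have both $H'\le4n\mathbb Eg_q^2$ and $|\sum_ig_q(Z_i')-n\mathbb Eg_q|\le2(n\mathbb Eg_q^2)^{1/2}$. Applying this to a $q$ that violates the claim on the first sample bounds the failure probability by $4n^{-3}$. ∎

### A.2 Construction of the List

For a sample $S$, define $e_S(q):=\sum_{X\in S}\max_t(q_t-f_t)^2$.

**Lemma A.3 (Short list).** *A randomized procedure, symmetric in its input, maps $n$ i.i.d. sequences $S$ to a nonempty list $\mathcal L(S)\subset\mathcal H$ such that*
$$\log|\mathcal L(S)|=O(d\log^4n),\qquad \mathbb E\min_{q\in\mathcal L(S)}e_S(q)=O(d\log^3n).$$

**Parameters.** Let $s_*:=\lceil\log_2n\rceil$. For $0\le s\le s_*$, put
$$\eta_s:=\Lambda^{4(s-s_*)}/n,\qquad U_s:=C_0(2^{-s}n+D)\log n,$$
$$N_0:=n^2/\eta_0^2,\qquad \ell:=1+\log N_0,\qquad R:=\lceil2\Lambda^6\ell^2\rceil.$$
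The constant $C_0$ is chosen after $\Lambda$. We take $n$ large enough that $U_0\le n^2$, so the constants in the analysis of a stage do not depend on $C_0$. Within stage $s$, write
$$\eta:=\eta_s,\quad U:=U_s,\quad\rho:=\Lambda\eta,\quad\kappa:=\Lambda^2\eta,\quad\delta:=\Lambda^3\eta,$$
and let $\tilde q$ be the $\eta$-skeleton of $q$.

**Cuts and regularity.** Some steps of the training sequences will be declared *cuts*. An interval is *free* if none of its steps is a cut. The maximal free intervals, possibly singletons, are *blocks*.

A hypothesis is *$s$-regular* if, for every $a\ge\eta_s$, it has at most $U_s/a^2$ disjoint free $a$-moves in total over the $n$ sequences. Adding cuts preserves regularity. If $x_1\ge x_2\ge\cdots$ are the absolute changes of an $s$-regular hypothesis on disjoint free intervals, then $x_j\le\max\{\eta,\sqrt{U/j}\}$. Hence, for $a\ge\eta$ and $N\ge0$,
$$\sum_{j\le N}x_j\le N\eta+2\sqrt{NU},\qquad\sum_{x_j\ge a}x_j\le\frac{2U}a,\qquad\sum_{x_j\ge\eta}x_j^2\le\ell U.\tag{1}$$

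To *split* $V\subset\mathcal H$ is to partition it by the values $\lfloor q/\eta_0\rfloor$ at all block endpoints. Each part continues as a separate branch, with its own subsequent cuts.

**The game.** Put $\Phi(x):=\frac12(|x|-\delta)_+^2$ and $\phi:=\Phi'$. For trajectories $x,w$, define the line integral
$$I(x,w):=\int\phi(x-w)\,dx$$
along the polygon through the points $(x_t,w_t)$. For hypotheses $h,q$, define
$$\Psi(h,q):=\sum_{X\in S}\tanh\big(I(\tilde h,\tilde q)/8\big).$$
The sum $I(x,w)+I(w,x)$ is the total change of $\Phi(x-w)$. Members of one part agree within $\eta_0$ at times $1$ and $T+1$, so $\Psi$ is antisymmetric on each part $V$.

Also, $\Psi$ is Lipschitz in the skeletons, which lie in a bounded finite-dimensional set. The minimax theorem on a sufficiently fine finite net therefore gives a distribution $\nu$ on $V$ with
$$\mathbb E_{q\sim\nu}\Psi(h,q)\le1\quad\text{for all }h\in V.\tag{2}$$

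**The procedure.** Permute $S$ at random, cut step $T+1$ of every sequence, and split $\mathcal H$. For $s=0,\dots,s_*-1$, do the following in every nonempty branch.

1. Discard the hypotheses that are not $s$-regular.
2. Perform $R$ rounds. In each round, draw $n^2$ hypotheses from a distribution satisfying (2), cut every step that ends at one of their $\eta$-grid times, and split.

Finally, discard the hypotheses that are not $s_*$-regular and list one member of each nonempty part. If none remains, list an arbitrary hypothesis.

### A.3 Analysis of One Stage

**Lemma A.4 (Contraction).** *For suitable absolute constants $\Lambda$ and $C_0$, the following holds outside an event of probability $O(n^{-2}\log n)$. If $f$ survives to stage $s$ and is $s$-regular at its start, then $f$ is $(s+1)$-regular at its end.*

*Proof.* We follow the branch containing $f$ and work on the event of Lemma A.1. Call the $\eta$-grid of $f$ *fine* and the $\rho$-grid of $\tilde f$ *coarse*. Every coarse time is fine.

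**Step 1: a round with little progress.** In a given round, let $p$ count the fine cells that cease to be free. Let $J$ be the sum of $(\Delta f_t)^2$ over new cuts with $|\Delta f_t|\ge\eta$. Summed over the stage, these are at most $U/\eta^2$ and $\ell U$, by regularity and (1). Some round therefore has
$$p\le\mu:=U/\delta^2,\qquad J\le U/(\Lambda^6\ell).\tag{3}$$
Since $\Psi\ge-n$, (2) shows that a draw satisfies
$$\Psi(f,q)\le2\tag{4}$$
with probability at least $1/(n+2)$. Except with probability $Re^{-n^2/(n+2)}$, every round contains such a draw.

**Step 2: estimates that hold for all hypotheses.** The cuts depend on the data, so we cannot treat them as stopping times. Instead, we attach to every $q\in\mathcal H$ a process $v$ that reads $q$ at only polynomially many times. It does not depend on the cuts and is used only in the analysis.

Let $\alpha_t$ be the conditional probability, given $X^{(1,t)}$, that $t+1$ is coarse. Put $\beta:=1/(n(N_0+1))$. Using independent uniform variables, *mark* time $t$ with probability $\pi_t:=\min\{1,\alpha_t/\beta\}$. The process $f$ remains a martingale when these variables are added to the filtration.

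Write $\bar q_t:=\eta\lfloor q_t/\eta\rfloor$, and define $v$ as follows.

- At a coarse time, set $v_t:=\bar q_t$.
- At any other marked time with $|\bar q_t-v_{t-1}|>\kappa$, set $v_t:=\bar q_t$. Call this an *update*.
- Otherwise, set $v_t:=v_{t-1}$.

A *miss* occurs at $t$ if $t+1$ is coarse and $|\bar q_t-v_t|>\kappa$. Both $v$ and the misses depend on $q$ only through $\bar q$ at coarse times, their predecessors, and marked times. By Lemma A.1, the expected number of these times is at most $C/(\beta\rho^2)=n^{O(1)}$. Thus Lemma A.2 applies to the three quantities below. All expectations are over a fresh sequence, with $q$ fixed.

*(a) Misses.* A miss at $t$ is possible only if $t$ is not coarse and $|\bar q_t-v_{t-1}|>\kappa$. In that case, given the prefix and the earlier marks, an update has probability $\pi_t$ and a miss has probability $\alpha_t(1-\pi_t)\le\beta\pi_t$. Sum over the times preceded by at most $N_0$ updates. The probability that a sequence has a miss and at most $N_0$ updates is then at most $\beta(N_0+1)=1/n$. By Lemma A.2, for every $q$, only $O(D)$ training sequences are of this kind.

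Updates give disjoint $\eta_0$-moves of $q$. A hypothesis that survived stage 0 thus has at most $N_0$ updates, and so has misses on $O(D)$ sequences.

*(b) Drift.* Put $z_t:=f_t-v_t$. Call step $t$ *matched* if $|z_{t-1}|\le\delta$ and $|z_t|\le\delta$. Define
$$\Gamma:=\sum_{t\text{ unmatched}}\big[\Phi(f_t-v_{t-1})-\Phi(f_{t-1}-v_{t-1})\big]=N+B.$$
Here $N:=\sum_t\phi(z_{t-1})\Delta f_t$ is a martingale transform, to which matched steps contribute zero. The term $B$ is the sum, over unmatched steps, of
$$b_t:=\Phi(z_{t-1}+\Delta f_t)-\Phi(z_{t-1})-\phi(z_{t-1})\Delta f_t.$$
Since $\Phi$ is convex and $\phi$ is 1-Lipschitz,
$$\tfrac12\big(\phi(z_{t-1}+\Delta f_t)-\phi(z_{t-1})\big)^2\le b_t\le\tfrac12(\Delta f_t)^2.$$
For $|z|,|u|\le1$, we have $|\phi(z+u)-\phi(z)|\ge\min\{|u|,|\phi(z)|\}\ge|\phi(z)u|$. Hence $[N]\le2B$. The same difference is at least $|u|/3$ if $\max\{|z|,|z+u|\}\ge2\delta$. Hence
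$$b_t\ge(\Delta f_t)^2/18\quad\text{if }\max\{|z_{t-1}|,|f_t-v_{t-1}|\}\ge2\delta.\tag{5}$$

The product $\prod_t(1-\phi(z_{t-1})\Delta f_t/4)$ has mean 1. Using $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, we get $\mathbb Ee^{-\Gamma/4+B/8}\le1$.

Put $\psi:=\tanh(\Gamma/8)$ and $B':=\min\{B,1\}$. Since $e^{-\Gamma/4}=(1-\psi)/(1+\psi)\ge(1-\psi)^2$, we have $\mathbb E[(1-\psi)^2(1+B'/8)]\le1$. Together with $(1-\psi)^2\ge\frac12-\psi^2$, this gives
$$2\mathbb E\psi\ge\tfrac78\mathbb E\psi^2+\tfrac1{16}\mathbb EB'.$$
When the partial sum defining $B$ first reaches 1, its overshoot and its expected remainder are each at most $1/2$. So $\mathbb EB\le2\mathbb EB'\le64\mathbb E\psi$. Lemma A.2 and $\mathbb E\psi^2\le3\mathbb E\psi$ now yield, for all $q$,
$$n\mathbb EB\le128\sum_{X\in S}\psi+O(D).\tag{6}$$

*(c) Moves during which $v$ is nearly constant.* For dyadic $a\in[\Lambda\delta/4,1]$, let $Q_a$ be the maximal number of disjoint $a$-moves of $f$ on which $v$ oscillates by at most $\delta$. Define the martingale
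$$W_t:=\sum_{r\le t}\mathbf 1\{|z_{r-1}|>3\delta\}\Delta f_r.$$
By (5), $[W]\le18B$.

Consider one such move $[t_0,t_1]$. If $|z|>3\delta$ throughout, it is an $a$-move of $W$. Otherwise, let $r\le r'$ be its first and last times with $|z|\le3\delta$. Then $|f_{r'}-f_r|\le7\delta\le a/4$. The increments of $f$ and $W$ agree on $[t_0,r]$. If $r'<t_1$, they also agree on $[r'+1,t_1]$, and step $r'+1$ is unmatched and satisfies (5).

So the move contains an $a/4$-move of $W$, or an unmatched step with $b_t\ge a^2/288$. Lemma A.1 gives $a^2\mathbb EQ_a\le C\mathbb EB$. It also gives $a^2Q_a=O(\log n)$ on the training sequences. Apply Lemma A.2 after truncating at that level and rescaling. For all $q$ and all these $a$,
$$a^2\sum_{X\in S}Q_a\le Cn\mathbb EB+O(D\log n).\tag{7}$$

**Step 3: a deterministic comparison.** Fix a round satisfying (3) and a hypothesis $q$ drawn in it that satisfies (4). In this step, cuts and blocks are those at the start of that round. Both $f$ and $q$ satisfy (1). We claim that
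$$\sum_{X\text{ without a miss}}\big(\Gamma-I(\tilde f,\tilde q)\big)_+\le CU/\Lambda.\tag{8}$$

Call a block *active* if it contains a $\delta/8$-move of $f$ or $q$, and call its steps active. There are at most $128\mu$ active blocks. At block endpoints, $|f-q|\le\eta$. Hence, at both ends of any step that is not active, including any cut,
$$|f-q|\le\delta/4+\eta.\tag{9}$$

A *piece* is an intersection of a fine cell with an active block on which $\tilde q$ is not constant. A free fine cell that is a piece ceases to be free in this round. Each block shares steps with at most two fine cells that are not free. So there are at most $p+256\mu\le257\mu$ pieces.

Fix a coarse cell $[b,e]$, and call $[b,e-1]$ its *body*. On the body, $|\tilde f-f_b|\le\rho$ and $|f-f_b|\le2\rho$. Put
$$F(x,w):=\Phi(x-w)-\Phi(f_b-w),\qquad\text{so that }|\partial_wF|\le|x-f_b|.$$
Let $F_*:=F(f_e,\tilde q_{e-1})$ if step $e$ is active, and $F_*:=0$ otherwise. We compare the cell's contributions to $\Gamma$ and to $I$ with $F_*$.

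*Contribution to $\Gamma$.* The terms omitted from $\Gamma$ are nonnegative, so we may restore any of them in an upper bound. Summation by parts shows that the body contributes at most
$$F(f_{e-1},v_{e-1})+2\rho\sum_{b<t<e}|\Delta v_t|.$$
If step $e$ is not active, then (9) and the absence of a miss give $|z_{e-1}|,|z_e|\le\delta/2$. The step is then matched, and $F(f_{e-1},v_{e-1})=0$. If it is active, adding its term turns $F(f_{e-1},v_{e-1})$ into $F(f_e,v_{e-1})$. In both cases, the cell contributes at most
$$F_*+2\rho\sum_{b<t<e}|\Delta v_t|+\mathbf 1\{e\text{ active}\}\,|f_e-f_b|\,|v_{e-1}-\tilde q_{e-1}|.\tag{10}$$

Consider an update at $t$, and let $r$ be the preceding update or coarse time. Then $|q_t-q_r|\ge|\Delta v_t|-\eta$. The values of $q$ at block endpoints inside one body differ by at most $4\rho+2\eta$. Since $|\Delta v_t|>\kappa$, the first or last maximal free subinterval of $[r,t]$ is a $|\Delta v_t|/3$-move of $q$. These moves are disjoint. By (1), the middle terms of (10) sum to at most $C\rho U/\kappa=CU/\Lambda$.

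For the last terms of (10), first take the free cells with $\tilde q$ constant on the body. They have no update, so $|v_{e-1}-\tilde q_{e-1}|\le2\eta$. They are also $\rho$-moves of $f$. By (1), they contribute at most $C\eta U/\rho=CU/\Lambda$.

Any other cell with an active last step contains a piece, or contains the cut at which an active block begins. There are at most $C\mu$ such cells. Each has $|v_{e-1}-\tilde q_{e-1}|\le2\kappa$ and $|f_e-f_b|\le2\rho+|\Delta f_e|$, and its last step is free. By (1), they contribute at most
$$C\kappa(\mu\rho+\sqrt{\mu U})\le CU/\Lambda.$$

*Contribution to $I$.* The body contributes exactly
$$F(\tilde f_{e-1},\tilde q_{e-1})-\int\partial_wF\,dw.$$
By (9), $\partial_wF$ vanishes along the steps of the body that are not active. So only pieces contribute to the integral. A piece consists of an interval on which $\tilde f$ is constant, possibly followed by the last step of its fine cell. On each of these parts that lies in a body, the absolute value of the integral is at most $\rho$ times the absolute net change of $\tilde q$. That change is within $2\eta$ of the change of $q$. By (1), the total over all cells is at most
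$$C\rho(\mu\eta+\sqrt{\mu U})\le CU/\Lambda.$$

If step $e$ is not active, then by (9) it contributes zero, and $F(\tilde f_{e-1},\tilde q_{e-1})=0$. If it is active, it contributes $F_*-F(\tilde f_{e-1},\tilde q_{e-1})$, up to an error of at most $|\Delta\tilde f_e||\Delta\tilde q_e|$.

This error is nonzero at most once per piece, and only at free steps that become cuts in this round. For $x=f,q$, we have $|\Delta\tilde x_e|\le2\eta+|\Delta x_e|\mathbf 1\{|\Delta x_e|\ge\eta\}$. By (1), (3), and the Cauchy–Schwarz inequality, the errors sum to at most
$$C\mu\eta^2+C\eta\sqrt{\mu U}+\sqrt{J\ell U}\le CU/\Lambda.$$
This proves (8).

**Step 4: conclusion.** The function $\tanh$ is increasing, bounded, and 1-Lipschitz. Thus (4), (8), and Step 2(a) give $\sum_{X\in S}\psi\le CU/\Lambda+O(D)$. By (6) and (7),
$$a^2\sum_{X\in S}Q_a\le CU/\Lambda+O(D\log n)\tag{11}$$
for all dyadic $a\in[\Lambda\delta/4,1]$.

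Let $[t_0,t_1]$ be a $2a$-move of $f$ that is free at the end of the stage, on a sequence without a miss. All grid times of $q$ have been cut, so $q$ oscillates by at most $2\eta$ on it. Since $a>4\rho$, there is a first coarse time $r+1$ in $(t_0,t_1]$, and $[r,t_1]$ is an $a$-move of $f$. On $[r,t_1]$, each value of $v$ is within $\kappa$ of $\bar q_r$ or equals a value of $\bar q$ on this interval. So $v$ oscillates by at most $\kappa+3\eta\le\delta$, and the move is of the kind counted by $Q_a$.

By Lemma A.1, the sequences with a miss add $O(D\log n)/a^2$ moves. For any $a'\ge\Lambda\delta=\eta_{s+1}$, choose a dyadic $a$ with $2a\le a'<4a$. By (11), the number of disjoint free $a'$-moves of $f$ is at most
$$\big(CU_s/\Lambda+O(D\log n)\big)/a'^2.$$
Choose $\Lambda\ge\max\{128,4C\}$. Then choose $C_0$ so that the $O(D\log n)$ term is at most $\frac12C_0D\log n$. Since $U_s\le2U_{s+1}$, the numerator is at most $U_{s+1}$. ∎

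*Proof of Lemma A.3.* A hypothesis surviving stage 0 has at most $N_0$ grid times other than $T+1$. Every branch therefore has $n^{O(1)}$ cuts, and every split has $e^{O(D)}$ parts. There are $1+s_*R=O(\log^3n)$ successive splits, which gives the size bound.

By Lemma A.1, $f$ is initially 0-regular if $C_0$ is large. By Lemma A.4, with probability at least $1-1/n$ it survives to the end. Let $q$ represent its final part. On each sequence, $\max_t|q_t-f_t|$ is at most $\eta_0$ plus the largest changes of $q$ and of $f$ on free intervals. By (1),
$$e_S(q)\le C(n\eta_{s_*}^2+\ell U_{s_*})=O(d\log^3n).$$
The exceptional event adds at most 1 to the expectation. ∎

### A.4 Proof of Proposition A

We use the following fact twice. If $A$ is a uniformly random half of $\{1,\dots,2n\}$ and $\mathcal W\subset[0,1]^{2n}$ is finite, then
$$\mathbb E\max_{w\in\mathcal W}\Big(\tfrac14\sum_{i\le2n}w_i-\sum_{i\in A}w_i\Big)\le\log|\mathcal W|.\tag{12}$$
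Indeed, Hoeffding's comparison with sampling with replacement and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give $\mathbb E\exp(-\sum_{i\in A}w_i)\le\exp(-\frac14\sum_iw_i)$. Summing over $\mathcal W$ and applying Jensen's inequality gives (12).

Put $n:=\lfloor m/4\rfloor$ and $D_*:=d\log^4n$. Take disjoint samples $S_1,S_2,S_3$ of sizes $n$, $2n-1$, and $n$.

**Matching lists.** For $g\in\mathcal L(S_1)$ and a further sample $A$ of size $n$, let $h_{g,A}$ minimize $\sum_{X\in S_1}\max_t(h_t-g_t)^2$ over $h\in\mathcal L(S_1\cup A)$. Different runs use independent randomness. Let $g^*$ minimize $e_{S_1}$ over $\mathcal L(S_1)$, and write $h_A:=h_{g^*,A}$.

Lemma A.3 and the triangle inequality give $\mathbb Ee_{S_1}(h_A)=O(D_*)$. Given the unordered sample $S_1\cup A$ and its list, $S_1$ is a uniformly random half. Applying (12) to the error vectors of the list members gives
$$\mathbb Ee_A(h_A)=O(D_*).\tag{13}$$

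**Bagging.** Let $\bar h_g$ be the average of $h_{g,A}$ over all $A\subset S_2$ of size $n$. Add a test sequence to $S_2$, obtaining $X_1,\dots,X_{2n}$. Let $\bar h^i$ be the average of $h_A$ over the halves $A$ that omit $i$. Let $t_i$ be a time at which $\bar h^i$ has its largest error on $X_i$, and put $w_i(h):=(h-f)^2(X_i^{(1,t_i)})$.

Condition on all the sequences and on the randomness of all the runs. The times $t_i$ are then fixed. For a uniformly random half $A$,
$$\sum_iw_i(\bar h^i)\le2\mathbb E_A\sum_iw_i(h_A)\le8\mathbb E_Ae_A(h_A)+O(D).$$
The first inequality is Jensen's. The second is (12), after rounding the hypotheses to multiples of $1/n$ on these $2n$ prefixes and using Sauer's lemma.

Write $\|g\|^2:=\mathbb E_X\max_tg_t^2$. Exchangeability and (13) give
$$\mathbb E\|\bar h_{g^*}-f\|^2=O(D_*/n).\tag{14}$$

**Selection.** Condition on the family $\mathcal G:=\{\bar h_g:g\in\mathcal L(S_1)\}$. For $g,h\in\mathcal G$, let $M_t:=\max_{r\le t}|g_r-h_r|$ and $M_0:=0$. Define the antisymmetric statistic
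$$\chi(g,h):=\sum_{t\le T}\Delta M_t\,\operatorname{sign}(g_t-h_t)\Big(Y-\frac{g_t+h_t}2\Big).$$
We have $|\chi|\le M_T$ and $\sum_t\Delta M_t|g_t-h_t|=\sum_tM_t\Delta M_t\ge M_T^2/2$. In the expectation of the $t$-th term, $Y$ can be replaced by $f_t$. Hence
$$\mathbb E\chi(g,h)\ge\tfrac14\|g-h\|^2-\|g-h\|\,\|g-f\|.$$

Let $\hat\chi$ be the mean of $\chi$ on $S_3$, and choose $\hat f\in\arg\min_{h\in\mathcal G}\max_{g\in\mathcal G}\hat\chi(g,h)$. Put $g^\circ:=\bar h_{g^*}$. By Bernstein's inequality, with probability at least $1-1/n$, all $h\in\mathcal G$ satisfy
$$\hat\chi(g^\circ,h)\ge\tfrac18\|g^\circ-h\|^2-\zeta,\qquad\zeta:=C\Big(\|g^\circ-f\|^2+\frac{\log(n|\mathcal G|)}n\Big).$$
Antisymmetry gives $\max_g\hat\chi(g,g^\circ)\le\zeta$. Therefore $\hat\chi(g^\circ,\hat f)\le\zeta$, and $\|g^\circ-\hat f\|^2\le16\zeta$. Combining this with (14) and $\log|\mathcal G|=O(D_*)$ proves the proposition. ∎

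### A.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $\sigma$ be the logistic function. For $j\in\mathbb Z$, put $u_j(x):=\min\{1,(x-j)_+\}$, so that $[x]_a=-a+\sum_{j=-a}^{a-1}u_j(x)$.

Fix $k<l$ and $j$. Draw $m$ independent labels with $P(Y=1)=\sigma(-j)$. Pair each with an unused training sequence, from class $k$ if $Y=1$ and from class $l$ otherwise. The resulting pairs are i.i.d., with posterior $f_t=\sigma(\lambda_{kl}(t)-j)$. By (R) and (D), Proposition A applies to the class $\{\sigma(\lambda_{kl}^\theta-j)\}$.

The quantity $u_j(\lambda_{kl}(t))$ is a 6-Lipschitz function of $f_t$. Applying that function to $\hat f$ gives an estimate $\hat u_{klj}\in[0,1]$. Its error $E_{klj}:=\max_t|\hat u_{klj}(t)-u_j(\lambda_{kl}(t))|$ satisfies
$$\sigma(-j)\,\mathbb E_kE_{klj}^2+\sigma(j)\,\mathbb E_lE_{klj}^2\le C\varepsilon.\tag{15}$$

Set $\hat u_{lkj}:=1-\hat u_{k,l,-j-1}$. Since $u_j(-x)=1-u_{-j-1}(x)$, (15) holds for all ordered pairs after enlarging $C$. The matrix
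$$\hat\lambda^{[a]}_{kl}:=-a+\sum_{j=-a}^{a-1}\hat u_{klj}\quad(k\ne l),\qquad\hat\lambda^{[a]}_{kk}:=0,$$
is antisymmetric. By Minkowski's inequality, the root mean square of its maximal error under $\mathbb P_k$ is at most
$$\sum_{j=-a}^{a-1}\sqrt{C(1+e^j)\varepsilon}\le C'\sqrt{e^a\varepsilon}.\qquad∎$$

*Proof of Corollary 3.2.* Under $P_k$, $e^{\lambda_{lk}(t)}$ is a nonnegative supermartingale with mean at most 1. By Ville's inequality, $\lambda_{lk}$ reaches $a-\gamma$ with probability at most $e^{-a+\gamma}$.

If it never does, then $u_{a-1}(\lambda_{lk})+u_a(\lambda_{lk})\le1-\gamma$ at all times. Accepting $l$ requires $\hat u_{l,k,a-1}+\hat u_{lka}\ge1$ at some time, and hence $E_{l,k,a-1}+E_{lka}\ge\gamma$. By (15) and $\sigma(a-1)\ge1/2$, this has probability at most $C\varepsilon/\gamma^2$.

If $\hat\tau>\tau_k(a+\gamma)$, then some entry in row $k$ of $\hat\lambda^{[a+1]}$ has error greater than $\gamma$ at time $\tau_k(a+\gamma)$. Theorem 3.1, Markov's inequality, and a union bound over $l$ give the second claim. ∎

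## B Proof of Theorem 4.1

**(i) Arbitrary estimators.** Take the sample space $\{0,1,\dots,d\}$, and let $P_1$ be uniform on $\{1,\dots,d\}$. Put $P_2(j):=e^{-\theta_j}/d$ for $j\ge1$, with the remaining mass at 0. Here $\theta\in\{a-\Delta,a\}^d$ and $\Delta\le1/2$. The LLR at $j$ is $\theta_j$, so this model has pseudo-dimension $d$.

If two parameters differ in one coordinate, the $\chi^2$ divergence between the corresponding laws $P_2$ is at most $Ce^{-a}\Delta^2/d$. Take $\Delta^2:=c'\min\{1,e^ad/m\}$ with $c'$ small. The laws of the two training sets are then within $1/2$ in total variation. Under the uniform prior on $\theta$, every estimator therefore has mean squared error of order at least $\Delta^2$ in each coordinate. Averaging over coordinates proves the claim.

**(ii) The LSEL minimizer.** Under both classes, let the first frame $(j,\xi)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let later frames be constant. For $\theta\in[-1,1]^d$, put
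$$\lambda_{12}^\theta(t):=w_t\xi\theta_j,\qquad w_1:=1,\qquad w_t:=T^{-1/2}\quad(t\ge2).$$
The true parameter is 0. For two classes of equal size, the LSEL of [2] is proportional to
$$\sum_{i,t}\log\big(1+e^{-y_i\lambda_{12}^\theta(X_i^{(1,t)})}\big),$$
where $y_i=1$ for class 1 and $y_i=-1$ for class 2.

Let $N_j$ count the examples with index $j$, and let $Z_j$ be the sum of their independent random signs $y_i\xi_i$. Up to an additive constant, the objective for $\theta_j$ is
$$-\tfrac12\theta_jZ_j\sum_tw_t+N_j\sum_t\log\cosh(w_t\theta_j/2).$$
Differentiate, and use $|\tanh x|\le|x|$, $\sum_tw_t\ge\sqrt T$, and $\sum_tw_t^2\le2$. For $N_j\ge1$, this gives
$$|\hat\theta_j|\ge\min\{1,\sqrt T\,|Z_j|/N_j\}.$$

Since $N_j$ is binomial with mean $2m/d\ge2$, we have $1\le N_j\le8m/d$ with probability at least $1/2$. Given $N_j$, the Paley–Zygmund inequality gives $Z_j^2\ge N_j/4$ with probability at least $3/16$. Hence
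$$\mathcal R_1=\frac1d\sum_j\mathbb E\hat\theta_j^2\ge c\min\{1,Td/m\}.$$

**(iii) Estimators that return a parameter.** Let $N$ be the largest even integer with $N\le\log_2T$. Let $\Theta$ consist of the subsets of $\{1,\dots,N\}$ of size $N/2$, and give each $\theta$ its own time $t(\theta)\le T$. The first frame is $x\in\{0,1,\dots,N\}$, and later frames are constant. Put
$$\lambda^\theta_{12}(t):=\mathbf 1\{t=t(\theta),\ x\in\theta\}.$$
These functions have disjoint supports, so the pseudo-dimension is at most 1.

Draw $\theta^*$ uniformly and put $p:=\min\{1,N/(16m)\}$. Under both classes, let $x$ be uniform on $\{1,\dots,N\}\setminus\theta^*$ with probability $p$, and let $x=0$ otherwise. The true LLR is zero, and (R) holds.

Suppose the training set contains $r$ distinct nonzero points. Given the data, each point of $\{1,\dots,N\}$ lies outside $\theta^*$ with probability at least $1/2-r/N$. Also, $\mathbb Er\le2mp\le N/8$. The maximal error of $\lambda^{\hat\theta}$ equals 1 whenever $x\in\hat\theta$. Its risk, averaged over $\theta^*$, is therefore
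$$\frac{2p}{N}\,\mathbb E|\hat\theta\setminus\theta^*|\ge\frac{3p}8\ge c\min\Big\{1,\frac{\log T}m\Big\}.\qquad∎$$
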